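# The Network That Predicts Best Repeats the Luckiest Decision

Claude

*Autonomous unpublished manuscript*

A decision maker fits a neural network to past decisions and costs by least squares and then minimizes the fitted network. We ask whether the width that predicts best is safe to optimize. For ReLU networks with one hidden layer, a scalar decision sampled on a grid, Gaussian noise and any smooth, strongly convex cost, the answer is no. We derive the exact asymptotic generalization error as a function of the width and find its minimizer $H^*$. The prescribed decision has a phase transition at $(4/5)^{1/5}H^*\approx0.956H^*$, a ratio that depends on neither the cost nor the noise level. At smaller ratios, every unregularized least-squares network has uniform error and regret $O((\log N/N)^{2/5})$. At larger ratios, up to one, the tried decision that the network ranks first is, with probability tending to one, the decision with the lowest single realized cost. Its regret is of order $1/\sqrt{\log N}$. Validation selects $H^*$ and so lands on the wrong side. Retraining with 5% fewer nodes restores the polynomial rate.

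*Key words:* neural networks; data-driven optimization; model selection; free-knot splines; phase transition

## 1. Introduction

A decision maker wants to solve

$$\min_z f_*(z),\qquad f_*(z)=\mathbb E[Y\mid z],$$

but knows the cost $f_*$ only through records $(z_i,Y_i)$, $i=1,\dots,N$. Chen et al. (2023) propose Data-driven Optimization with Neural Networks (DONN): fit a network $\hat f$ to the records by least squares, and prescribe its minimizer. They bound the regret in terms of the generalization error of $\hat f$ and its Lipschitz constant. The Lipschitz constant is needed to exclude narrow spikes, and they note that their bound does not imply convergence because this constant may grow with $N$.

Both that bound and common practice suggest choosing the architecture with the smallest generalization error. This raises a question. *As a network widens, does it start to grow spikes before or after it reaches the width that predicts best?* One might expect spikes to be a symptom of overfitting, which validation would detect. We show that they come first, and by a universal margin.

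**Example 1 (Quadratic Cost).** Up to sign, Example 4 of Chen et al. (2023) fits $f_*(z)=z^2-z$ with one hidden ReLU layer. Add Gaussian noise of variance $\sigma^2$. Our results show that validation selects about $(N/(36\sigma^2\log N))^{1/5}$ nodes. The selected network has mean squared error of order $(\log N/N)^{4/5}$. Yet when asked for the best tried decision, it returns exactly the one whose realized cost happened to be lowest, as if nothing had been fitted.

We make three contributions. First, we compute the limiting generalization error, including its constant, as a function of the width. Second, we locate the width at which the prescribed decision breaks down and describe the decision on both sides. Third, we show that validation fails and give a correction that requires no knowledge of $f_*$ or $\sigma$. All results hold for every global least-squares solution, with no constraint on the weights.

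## 2. Related Work

Three streams of literature bear on the question. The first and closest concerns uniform convergence of fitted networks. Guarantees are known under a Lipschitz constraint (Schmidt-Hieber and Zamolodtchikov 2024), adversarial training (Imaizumi 2023), smoothness constraints (Ding et al. 2026) and several forms of regularization (Peng 2026). On the negative side, Ding et al. (2026) give a polynomial lower bound for deep ReLU networks in dimension at least two. Peng (2026) constructs an inconsistent least-squares solution by hiding a spike between design points, and asks how size and regularization govern uniform convergence. We obtain the minimax uniform rate of Stone (1982) with no regularization, and find the exact width at which it is lost. Our spikes occur at design points and in every solution. Like several of these papers, we argue by local perturbation, a method that goes back to convex regression (Groeneboom et al. 2001).

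The second stream concerns how free knots fit signal and noise. The optimal knot density is classical (Barrow and Smith 1978). Redundant hidden units are known to gain order $\log N$ by fitting noise locally (Fukumizu 2003, Hagiwara and Fukumizu 2008). Shen et al. (2022) find the number of spline pieces at which this logarithm enters the minimax rate. The gap between $2\log N$ and $2\log(N/k)$, which drives our threshold, is familiar from sparse estimation (Abramovich et al. 2006, Birgé and Massart 2007). Our weighted union bound follows Barron et al. (1999). We add an exact account of how signal and noise compete for a fixed number of nodes.

The third stream concerns the conflict between prediction and decision quality (Smith and Winkler 2006, den Boer and Sierag 2021, Elmachtoub and Grigas 2022). Neria (2026) characterizes when squared error ranks a fixed pool of forecasters as local quadratic regret does. Here the conflict arises from least-squares training itself, and it changes the rate of convergence.

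## 3. The DONN Framework with a Growing Width

**Assumption 1 (Samples).** We observe $Y_i=f_*(z_i)+\epsilon_i$ at $z_i=i/N$, $i=1,\dots,N$. The $\epsilon_i$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$.

**Assumption 2 (Convexity).** The cost satisfies $f_*\in C^2[0,1]$ and $f_*''>0$, and its minimizer $z^*$ lies in $(0,1)$.

Let $\mathscr F_H$ consist of the networks with $H$ ReLU nodes and a linear skip connection,

$$f(z)=a+bz+\sum_{j=1}^Hc_j(w_jz+b_j)^+ .$$

On $[0,1]$ these are the continuous piecewise linear functions with at most $H+1$ pieces. Let $\hat f_H$ be any minimizer of $\sum_i(Y_i-f(z_i))^2$ over $\mathscr F_H$; Section EC.1 shows that one exists. Define the generalization error and the regret by

$$\delta_N(H)=\frac1N\sum_{i=1}^N\big(\hat f_H(z_i)-f_*(z_i)\big)^2,\qquad \operatorname{Reg}(z)=f_*(z)-f_*(z^*).$$

Least squares need not determine the network between design points. We therefore let the prescribed decision $\hat z_H$ minimize $\hat f_H$ over the tried decisions $z_1,\dots,z_N$, and write $\tilde z_H$ for a minimizer over all of $[0,1]$. The *luckiest record* is $i^*=\arg\min_iY_i$.

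Finally, put

$$S=\int_0^1f_*''(z)^{2/5}dz,\qquad H^*=\left\lceil S\Big(\frac{N}{144\sigma^2\log N}\Big)^{1/5}\right\rceil,\qquad \rho_c=\Big(\frac45\Big)^{1/5}.$$

## 4. From Generalization Error to Optimization Performance

The propositions below hold in the following sense. There are events $\mathcal G_N$ with $\mathbb P(\mathcal G_N)\to1$ such that each statement holds along every sequence of sample sizes $N\to\infty$, samples in $\mathcal G_N$, widths $H\le N$ and least-squares solutions. In particular, the width may depend on the data.

**Proposition 1 (Generalization Error).** *Under Assumptions 1 and 2, if $H/H^*\to\rho\in[0,\infty]$, then*

$$\frac{\delta_N(H)}{\sigma^2H^*\log N/(5N)}\ \longrightarrow\ R(\rho)=\begin{cases}\rho^{-4},&\rho\le1,\\ 4\rho-3,&1\le\rho\le3,\\ 81\rho^{-4}+8\rho/3,&\rho\ge3,\end{cases}$$

*where $R(0)=R(\infty)=\infty$. The unique minimizer of $R$ is $\rho=1$.*

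The curve $R$ is smooth and decreasing on $(0,1)$. It gives no sign of the transition that occurs inside that interval.

**Proposition 2 (Below the Critical Width).** *Under Assumptions 1 and 2, if $H/H^*\to\rho\in(0,\rho_c)$, then*

$$\sup_{z\in[0,1]}|\hat f_H(z)-f_*(z)|=O\big((\log N/N)^{2/5}\big).$$

*The same bound holds for $\operatorname{Reg}(\hat z_H)$ and $\operatorname{Reg}(\tilde z_H)$. The Lipschitz constant of $\hat f_H$ converges to that of $f_*$.*

**Proposition 3 (Above the Critical Width).** *Under Assumptions 1 and 2, if $H/H^*\to\rho\in(\rho_c,1]$, then for all large $N$*

$$\hat z_H=z_{i^*}\qquad\text{and}\qquad \hat f_H(\hat z_H)=Y_{i^*},$$

*and the Lipschitz constant of $\hat f_H$ is at least $cN\sqrt{\log N}$ for some $c>0$. If moreover $\rho<1$, then*

$$\operatorname{Reg}(\tilde z_H)\ge N^{-2(1-(\rho_c/\rho)^5)-o(1)}.$$

The last bound is polynomially larger than the rate in Proposition 2, so $\rho_c$ is also the threshold for continuous search. Below the threshold the regret is $O(\delta_N^{1/2})$. For comparison, the general bound of Chen et al. (2023) is of order $\delta_N^{1/6}$ for a scalar decision and a bounded Lipschitz constant.

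The proofs are in the E-Companion; we give the intuition here. With $k$ well-placed nodes, approximation error contributes $NS^5/(720k^4)$ to the sum of squares. At width $\rho H^*$ with $\rho\le1$, one node is therefore worth $\lambda\sigma^2\log N$, where

$$\lambda=\tfrac45\rho^{-5}.\tag{1}$$

A spike has three knots. One of them can replace a knot that the network needs anyway, so a spike costs two nodes. Interpolating the largest of $N$ errors saves $2\sigma^2\log N$, and the first spike pays for itself at $\lambda=1$. Spikes affect the generalization error only when there are about $N^{1/5}$ of them. Each then saves only $\frac85\sigma^2\log N$, which pays at $\lambda=4/5$. These two prices correspond to $\rho=\rho_c$ and $\rho=1$.

The difficulty is to rule out every other use of the nodes, at every location, to within a small fraction of the price of one node. We do this with a sharp entropy bound for continuous splines (Lemma EC.2) and a convex projection that never adds pieces (Lemma EC.6).

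## 5. The Choice of Width

Suppose an independent second sample $Y_1',\dots,Y_N'$ is observed at the same decisions. Let $\hat H$ minimize the validation error $\sum_i(Y_i'-\hat f_H(z_i))^2$ over $H\le N$.

**Proposition 4 (Validation and Its Repair).** *Under Assumptions 1 and 2, $\hat H/H^*\to1$ in probability, and the following hold.*

*(a) The validated network satisfies $\mathbb P(\hat z_{\hat H}=z_{i^*})\to1$ and*

$$\frac{\sqrt{8\log N}}{\sigma}\operatorname{Reg}(\hat z_{\hat H})\ \Rightarrow\ \chi^2_1 .$$

*(b) The network of width $\lfloor0.95\hat H\rfloor$ has regret $O_{\mathbb P}((\log N/N)^{2/5})$ under either form of search. Its generalization error is larger by a factor that converges in probability to $0.95^{-4}\approx1.23$.*

## 6. Practical Considerations and Concluding Remarks

The fitted network is accurate almost everywhere, but the optimizer seeks out the few places where it is not. Validation error cannot see those places until they are numerous. A network that will be optimized should thus be narrower than one used only for prediction, or else regularized.

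The results have limits. They concern global least-squares solutions, which gradient descent may not find. They are asymptotic, and the error terms vanish slowly, so 5% should not be read as a finite-sample recommendation. We use a grid and Gaussian noise, whereas Chen et al. (2023) assume bounded i.i.d. samples. We do not treat covariates, depth or smooth activations. We also do not determine the decision for $\rho>1$, or the regret of continuous search at $\rho=1$. In the latter case Proposition 3 shows only that the predicted optimal cost tends to $-\infty$.

# E-Companion

## EC.1. Notation and Basic Constructions

Normalize so that $\sigma=1$ and $f_*(z^*)=0$, and take $N$ large. Put

$$L=\log N,\qquad \Lambda=\lceil\log L\rceil,\qquad h=1/H^*,$$

so that $Nh^5\asymp L$. Positive constants $c,C$ depend only on $f_*$ and $\rho$. Write $\hat f=\hat f_H$ and $\hat g=\hat f-f_*$. For $U\subset[0,1]$ define

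$$\langle u,v\rangle_U=\frac1L\sum_{z_i\in U}u(z_i)v(z_i),\qquad E_U(f)=\|f-f_*\|_U^2-2\langle\epsilon,f-f_*\rangle_U .$$

We omit $U$ when it is $[0,1]$. Thus $\hat f$ minimizes $E$ over $\mathscr F_H$.

A *spline* is a continuous piecewise linear function. Its *pieces* in an interval are the maximal subintervals on which it is affine, with each knot assigned to the piece on its left. We write $\#f$ for its number of pieces in $[0,1]$, and $\#I$ for the number of design points in an interval $I$.

**Fitted values.** Let $D_j$, $2\le j\le N-1$, be the second differences of a vector in $\mathbb R^N$. A knot at $t\in[z_j,z_{j+1}]$ with slope change $\gamma$ adds $\gamma(z_{j+1}-t)$ to $D_j$ and $\gamma(t-z_j)$ to $D_{j+1}$. This gives the following description.

> (D) A vector is realized by $\mathscr F_H$ if and only if $D$ is a sum of $H$ vectors, each supported on two adjacent indices and having no entries of opposite sign.

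The realizable vectors form a finite union of closed polyhedral cones, so $\hat f$ exists.

**Sizes.** The *size* of an interval is $x(I)=(H^*/S)\int_If_*''^{\,2/5}\asymp|I|/h$. The size of $[0,1]$ is $H^*$. Let $\ell_I$ be the least-squares line for $f_*$ at the design points of $I$. If $1/L\le x(I)\le2\Lambda$ and $t\in[0,1]$ is the relative position in $I$, then uniformly

$$f_*-\ell_I=\tfrac12f_*''\,|I|^2\big(t^2-t+\tfrac16+o(1)\big).\tag{EC.1}$$

Since $\int_0^1(t^2-t+\frac16)^2dt=\frac1{180}$, orthogonality gives, for every line $\ell$,

$$\|\ell-f_*\|_I^2=(1+o(1))\,x(I)^5/5+\|\ell-\ell_I\|_I^2.\tag{EC.2}$$

A *block* is a deterministic interval with size in $[1,2\Lambda]$. Let $V_I(u)$ be the sup norm plus the total variation of $u$ on $I$. We call $u$ *tame* on $I$ if $V_I(u)\le\Lambda^3h^2$. If $T$ is tangent to $f_*$ at a point of a block $B$, then $V_B(f_*-T)\le C\Lambda^2h^2$, so $f_*-T$ is tame.

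**Envelopes.** A *secant of $I$* is a line that meets $f_*$ at two interior points of $I$. By (EC.1), $\ell_I$ is one.

**Lemma EC.1.** *Let $I_1<\dots<I_m$ be cells of bounded size that partition an interval, with secants $\ell_1,\dots,\ell_m$. The envelope $F=\max_j\ell_j$ has at most $m$ pieces and satisfies $|F-f_*|\le|\ell_j-f_*|$ on $I_j$. It equals $\ell_1$ at the left end and $\ell_m$ at the right end. Within any block, $V(F-f_*)\le C\Lambda h^2$.*

*Proof.* Outside its own cell a secant lies below $f_*$. So on $I_j$ either $F=\ell_j$ or $\ell_j\le F\le f_*$. The slopes increase with $j$, and $\ell_k\le\ell_j$ at the points where $\ell_j$ meets $f_*$. For $k>j$ the same inequality therefore holds to the left of those points, and for $k<j$ to their right. This gives the claim about the ends. It also shows that only $\ell_{j-1},\ell_j,\ell_{j+1}$ matter on $I_j$. Their slopes are within $O(h)$ of $f_*'$ there, which gives the last claim. □

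**Spikes.** To *insert a spike* at $z_i$ is to replace a function on $[z_{i-1},z_{i+1}]$ by two segments meeting at $(z_i,Y_i)$. Only the $i$th term of $E$ changes, and it becomes $-\epsilon_i^2/L$. This adds at most three pieces. If $z_i$ was a breakpoint, it adds at most two and removes any jump there.

## EC.2. How Much Noise a Network Can Fit

A union bound shows that, with probability tending to one,

> (G1) $\big|\sum_{z_i\in I}\epsilon_i\big|\le3\sqrt{L\,\#I}$ for every interval $I$.

A line satisfies $\max_{z_i\in I}|\ell(z_i)|\le2\sqrt{L/\#I}\,\|\ell\|_I$. Under (G1), summation by parts therefore gives

$$|\langle\epsilon,u\rangle_I|\le3\sqrt{\#I/L}\;V_I(u),\qquad|\langle\epsilon,\ell\rangle_I|\le C\|\ell\|_I.\tag{EC.3}$$

Let $W$ be a subinterval of a block $B$. Let $I_1,\dots,I_n$ be the pieces of a spline $f$ in $W$, numbered from either end. We call $(W,f)$ *admissible* if each of $I_1$ and $I_n$ has size at least $1/L$ or shares an endpoint with $B$. Define the depths and the entropy by

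$$d_j=\min\Big\{\frac45,\ \frac{\log^+(1/x(I_j))}L\Big\},\qquad \operatorname{ent}=\sum_{j=2}^{n-1}\big(\min\{d_j,d_{j+1}\}-d_{j-1}\big)^+ .$$

Call the pair $(I_j,I_{j+1})$ a *dip at level $t$* if $d_{j-1}\le t<\min\{d_j,d_{j+1}\}$. Then $\operatorname{ent}$ is the integral over $t\in[0,4/5]$ of the number of dips at level $t$.

Fix any sequence $\tau\to0$ with $\tau\ge1/L$. A piece is *short* if its size is below $\tau$, and *long* otherwise. The dips at one level, each with its predecessor, form disjoint triples. At levels $t\ge\Lambda/L$, dips consist of short pieces. If there are $s$ short pieces, it follows that

$$2\operatorname{ent}\le\tfrac85\min\{n/3,\lfloor s/2\rfloor\}+o(n).\tag{EC.4}$$

**Lemma EC.2.** *Let $\eta=L^{-1/5}$. Each block $B$ has a variable $\Xi_B\ge0$, depending only on the noise in $B$, with $\mathbb P(\Xi_B>t)\le e^{-(L-1)t}$ and the following property. Suppose (G1) holds and $\Xi_B\le1$. For every admissible $(W,f)$, tame $u$ and union $U$ of pieces, the function $w=f+u$ satisfies*

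$$|\langle\epsilon,w\rangle_U|\le\sqrt{2(\operatorname{ent}+\Xi_B)}\,\|w\|_U+\eta\,(n+\|w\|_W^2).$$

*The term $\operatorname{ent}$ may be dropped if all pieces in $U$ have size at least $1/L$.*

*Proof.* **Cores.** Let $K$ be the power of two in $[L,2L)$. Let $\mu_j$ be the least power of two that is at least $\max\{N|I_j|,1\}$. Then $\log\mu_j=L(\frac45-d_j)+O(\Lambda)$. We call $(\mu_1,\dots,\mu_n)$ the *type*. There are at most $(2L)^n$ types of length $n$.

An inner piece is a *bridge* if $K\mu_j<\min\{\mu_{j-1},\mu_{j+1}\}$. The *core* of a bridge is empty. For any other piece, divide the design into consecutive batches of $\max\{1,\mu_j/K\}$ points. Its core is the union of the batches contained in the piece.

**Counting.** Fix the type and the direction of numbering. We claim that there are at most $\exp(L\operatorname{ent}+Cn\Lambda)$ lists of cores. Let $t_j$ be the knot between $I_j$ and $I_{j+1}$, and put

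$$\nu_j=\max\{\mu_j,\mu_{j+1}\},\qquad q_j=\lfloor Nt_j/\nu_j\rfloor .$$

By admissibility, $q_1$ has $L^{O(1)}$ values. Since $N|t_j-t_{j-1}|\le\nu_{j-1}$, knowing $q_{j-1}$ leaves at most

$$C\max\{1,\nu_{j-1}/\nu_j\}=C\max\{1,\mu_{j-1}/\nu_j\}$$

values for $q_j$. The logarithm of this number is $L(\min\{d_j,d_{j+1}\}-d_{j-1})^++O(\Lambda)$.

An inner piece that is not a bridge has $\min\{\nu_{j-1},\nu_j\}\le K\mu_j$. The $q$'s therefore locate it within $CK^2$ batches, leaving $L^{O(1)}$ choices for its core. The core of an end piece, or of any piece of size at least $1/L$, has $L^{O(1)}$ choices without using the $q$'s. This proves the claim.

**Union bound.** Divide $B$ into $J=\lceil\sqrt L\rceil$ bins of equal length. Given the cores of the pieces in $U$, let $\mathcal V$ be the space of vectors that vanish off these cores and, on them, equal a function affine on each core plus a step function on the bins. Then $\dim\mathcal V\le2n+J$.

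For each type and direction, form two families of such spaces. The first allows all $U$. The second allows only pieces of size at least $1/L$, and has at most $e^{Cn\Lambda}$ members. Spread weight $\frac14(4L)^{-n}$ evenly over each family. The resulting weights $\pi_{\mathcal V}$ sum to at most one. With $P_{\mathcal V}$ the orthogonal projection, define

$$\Xi_B=\frac1{L-1}\log^+\sum_{\mathcal V}\pi_{\mathcal V}\,L^{-\dim\mathcal V/2}\exp\Big(\frac{L-1}2\|P_{\mathcal V}\epsilon\|^2\Big).$$

Because $L\|P_{\mathcal V}\epsilon\|^2$ is chi-square with $\dim\mathcal V$ degrees of freedom, the sum has mean at most one. Markov's inequality gives the tail bound. Bounding one term by the sum gives

$$\|P_{\mathcal V}\epsilon\|^2\le2(\operatorname{ent}+\Xi_B)+Cn\Lambda L^{-1/2},$$

without $\operatorname{ent}$ for the second family.

**Approximation.** Let $\bar u$ equal, on each bin, one of the values of $u$ there. Tameness gives $\|u\|_W\le C\Lambda^4$ and $\|u-\bar u\|_W\le C\Lambda^4L^{-1/4}$. Applying (EC.3) bin by bin gives $|\langle\epsilon,u-\bar u\rangle|\le C\Lambda^4L^{-1/4}$ on each core.

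The points of $U$ outside the cores form at most $2n$ intervals $Q$, each within one piece and with $\#Q\le C\Lambda Nh/L$. Thus $|\langle\epsilon,u\rangle_Q|\le C\Lambda^4L^{-1/2}$. For $Q\subset I_j$ we also have

$$\|f\|_Q\le CL^{-1/2}\max_{|k-j|\le1}\|f\|_{I_k}.$$

If $I_j$ is not a bridge, this holds because $Q$ contains a fraction $O(1/K)$ of its points. If it is a bridge, continuity bounds $f$ on $I_j$ by its values on the two neighbors, which have at least $cK$ times as many points.

Let $w'\in\mathcal V$ equal $f+\bar u$ on the cores in $U$. By these estimates and (EC.3),

$$|\langle\epsilon,w\rangle_U-\langle\epsilon,w'\rangle|\le Cn\Lambda^4L^{-1/4}+C\sqrt{n/L}\,(\|w\|_W+\Lambda^4).$$

Also $|\langle\epsilon,w'\rangle|\le\|P_{\mathcal V}\epsilon\|\,(\|w\|_U+C\Lambda^4L^{-1/4})$. Combining the bounds proves the lemma. □

We use two consequences. Taking $f=0$ and $W=B$ gives, for tame $u$,

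$$|\langle\epsilon,u\rangle_B|\le\sqrt{2\Xi_B}\,\|u\|_B+o(1).\tag{EC.5}$$

Next write $\hat g=(\hat f-T)+(T-f_*)$ for a tangent $T$, and apply the lemma separately to the long and the short pieces. For admissible $(W,\hat f)$,

$$E_W(\hat f)\ge(1-4\eta)\|\hat g\|_W^2-2\sqrt{2\Xi_B}\,\|\hat g\|_{\rm long}-2\sqrt{2(\operatorname{ent}+\Xi_B)}\,\|\hat g\|_{\rm short}-4\eta n.\tag{EC.6}$$

A block is *standard* if $x([0,t])$ is an integer at both its endpoints $t$. It is *quiet* if $\Xi_B\le2\Lambda/L$. Let $\mathcal G_N$ be the event that (G1) and the following hold, with suitable deterministic $o(1)$ terms.

> (G2) When the standard blocks are ordered by distance from $z^*$, the $k$th has $\Xi_B\le\log(kL^2)/(L-1)$. In particular, all have $\Xi_B\le\frac15+o(1)$. Those that are not quiet have total size $o(H^*)$, and none of them touches $0$ or $1$.
>
> (G3) Every interval of size $1/L$ contains a point with $\epsilon_i^2\ge(\frac85-o(1))L$. At least $\sqrt N$ even indices have $\epsilon_i^2\ge L/2$, and at least $N/8$ even indices have $\epsilon_i^2\ge1$.
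>
> (G4) If $w$ is supported on at most $L^\Lambda$ consecutive design points, which split into at most $\Lambda$ runs on which $w$ is affine, then $|\langle\epsilon,w\rangle|\le(\sqrt2+o(1))\|w\|$.
>
> (G5) The index $i^*$ is unique, $z_{i^*}=z^*+o(1)$ and $Y_{i^*}=-(1+o(1))\sqrt{2L}$. The two blocks of size $\Lambda$ that adjoin $z_{i^*}$ without containing it are quiet.

**Lemma EC.3.** *We have $\mathbb P(\mathcal G_N)\to1$ and $\sqrt{8L}\,f_*(z_{i^*})\Rightarrow\chi_1^2$.*

*Proof.* There are at most $2\Lambda H^*$ standard blocks, and any block fails to be quiet with probability at most $1/L$. So (G2) follows from union bounds and Markov's inequality. Gaussian and binomial tail bounds give (G3), since an interval of size $1/(2L)$ has $N^{4/5-o(1)}$ points. In (G4), $w$ lies in one of $N^{1+o(1)}$ spaces of dimension at most $2\Lambda$, and a chi-square bound applies.

As $f_*$ is bounded, $Y_{i^*}=-\sqrt{2L}+O_{\mathbb P}(1)$. Let $\varphi$ be the normal density. Given $Y_{i^*}=y$ in this range, the probability that $i^*=i$ is proportional to

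$$\frac{\varphi(y-f_*(z_i))}{\mathbb P(Y_i>y)}=(1+o(1))\,\varphi(y)\exp\big(yf_*(z_i)-f_*(z_i)^2/2\big).$$

By Laplace's method, $(2L)^{1/4}f_*''(z^*)^{1/2}(z_{i^*}-z^*)$ is asymptotically standard normal. This gives the limit law.

Finally, choose $y_N$ with $\sum_i\mathbb P(Y_i\le y_N)=\Lambda$. Then $Y_{i^*}\le y_N$ with probability at least $1-e^{-\Lambda}$. The two blocks adjoining $z_i$ are independent of $Y_i$. Hence the probability that some $i$ with $Y_i\le y_N$ adjoins such a block that is not quiet is at most $2\Lambda/L$. □

## EC.3. Proofs

From now on we fix a sequence of samples in $\mathcal G_N$, so the arguments are deterministic. The event $\mathcal G_N$ does not depend on $\tau$, which remains free.

### Proof of Proposition 1

Partition $[0,1]$ into standard blocks with sizes in $[\Lambda,2\Lambda]$. There are $o(H^*)$ of them, so $\sum_B\Xi_B=o(H^*)$. First let $0<\rho<\infty$, and let $\kappa$ be the median of $\rho/3$, $1$ and $\rho$.

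**Upper bound.** Choose integers $k=(\kappa+o(1))H^*$ and $m=(\frac{\rho-\kappa}2+o(1))H^*$ with $0\le m<k$ and $k+2m\le H+1$. Divide $[0,1]$ into $k$ cells of equal size. Move $m$ of the breakpoints, each by size at most $1/L$, to points with $\epsilon_i^2\ge(\frac85-o(1))L$. On each interval cut out by the moved breakpoints, take the envelope of the lines $\ell_I$. Then insert a spike at each moved breakpoint.

The result lies in $\mathscr F_H$. By (EC.5) and Cauchy–Schwarz, the noise term of the envelopes is $o(H^*)$. Hence

$$E(\hat f)/H^*\le\kappa^{-4}/5-\tfrac45(\rho-\kappa)+o(1).\tag{EC.7}$$

**Lower bound.** Cut the pieces of $\hat f$ at the block boundaries, which adds $o(H^*)$ pieces. Let $k'$ be the number of long pieces, and pass to a subsequence on which $k'/H^*\to\kappa'\in[0,\rho]$. Put

$$\alpha=\frac{\|\hat g\|_{\rm long}}{\sqrt{H^*}},\qquad\beta=\frac{\|\hat g\|_{\rm short}}{\sqrt{H^*}},\qquad G(\kappa')=\tfrac45\min\{2\rho/3,\ \rho-\kappa'\}.$$

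The long pieces have total size $(1-o(1))H^*$. By (EC.2) and Jensen's inequality,

$$\alpha^2\ge(1-o(1))(H^*/k')^4/5.\tag{EC.8}$$

Sum (EC.6) over the blocks, using (EC.4) and Cauchy–Schwarz:

$$E(\hat f)/H^*\ge(1-o(1))(\alpha^2+\beta^2)-2\beta\sqrt{G(\kappa')}-o(1+\alpha+\beta).$$

By (EC.7), $\alpha$ and $\beta$ are bounded. So $\kappa'>0$, and the right side equals

$$\alpha^2-G(\kappa')+\big(\beta-\sqrt{G(\kappa')}\big)^2-o(1).$$

The function $\kappa'^{-4}/5-G(\kappa')$ on $(0,\rho]$ is uniquely minimized at $\kappa$, where it equals the bound in (EC.7). Therefore

$$\kappa'=\kappa,\qquad\alpha^2\to\kappa^{-4}/5,\qquad\beta^2\to\tfrac45(\rho-\kappa).\tag{EC.9}$$

The ratio in the proposition is $5(\alpha^2+\beta^2)$, which tends to $\kappa^{-4}+4(\rho-\kappa)=R(\rho)$.

**Extreme widths.** If $\rho=0$, then $k'=o(H^*)$ and (EC.8) gives $\alpha\to\infty$.

If $\rho=\infty$, take the envelope on $H^*$ cells of unit size and insert $\lfloor H/8\rfloor$ spikes at even indices supplied by (G3). This gives $E(\hat f)\le-c\theta H$, where $\theta=1$ if $H\le\sqrt N$ and $\theta=1/L$ otherwise. Now cut $\hat f$ at the unit cells and subtract a tangent of $f_*$ on each. By (EC.3),

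$$c\theta H\le2\langle\epsilon,\hat g\rangle\le C\sqrt H\,\big(\|\hat g\|+\sqrt{H^*}\big).$$

Since $\theta^2H/H^*\to\infty$, we get $\|\hat g\|^2/H^*\to\infty$. □

### The local structure of the fitted network

Let $H/H^*\to\rho\in(0,1]$, and let $\lambda\ge4/5$ be given by (1). The function

$$e(x)=x^5/5+\lambda-\rho^{-4}x,\qquad x\ge0,$$

is nonnegative and vanishes only at $x=1/\rho$. The *excess* of a long piece $I$ is $e(x(I))+\|\hat f-\ell_I\|_I^2$.

By (EC.2) and (EC.9), the long pieces in the last proof have total excess $o(H^*)$, and there are $o(H^*)$ short ones. So $\hat f$ has $(\rho+o(1))H^*$ pieces, and all but $o(H^*)$ of them have excess $o(1)$, uniformly. We call these *regular*. They have size $1/\rho+o(1)$.

An *anchor* is a piece of $\hat f$ with size in $[1/(2\rho),2/\rho]$ whose line is a secant of that piece. By (EC.1), there is $c>0$ such that every long piece with excess at most $c$ is an anchor. In particular, regular pieces are anchors.

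**Lemma EC.4 (The Price of a Node).** *Let $W$ have bounded size. Let $f$ be a spline that equals $\hat f$ outside $W$ and has a bounded number of pieces in $W$. With $\Delta=\#\hat f-\#f$,*

$$E_W(\hat f)+\lambda\Delta\le E_W(f)+o(1+|\Delta|).$$

*Proof.* Only boundedly many regular pieces meet $W$, so $|\Delta|=o(H^*)$. Fix $m\ge2$. By (G2), there are at least $cH^*/m$ disjoint strings of $m+2$ consecutive regular pieces that avoid $W$ and lie in quiet blocks.

In such a string, replace the middle $m$ pieces by $m\pm1$ cells of equal size. Take the envelope of their lines $\ell_I$ and the two outer lines of $\hat f$. By Lemma EC.1, it joins $\hat f$ continuously. By (EC.2) and (EC.5), $E$ changes by at most

$$\frac{m^5}{5\rho^5}\big((m\pm1)^{-4}-m^{-4}\big)+o(1)=\mp\lambda+O(1/m)+o(1).$$

Modify $f$ in $|\Delta|$ strings, with the sign of $\Delta$. The result has at most $\#\hat f$ pieces, so

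$$E(\hat f)\le E(f)-\lambda\Delta+|\Delta|\,(C/m+o(1)).$$

Since $m$ is arbitrary, the lemma follows. □

**Lemma EC.5 (Local Bounds).** *Every interval of size one meets at most $C$ pieces of $\hat f$, and $\|\hat g\|\le C$ on it. Every interval of size $C$ contains an anchor. On every piece with $N|I|\ge3$,*

$$\sup_I|\hat g|\le C\sqrt{L/(N|I|)}.\tag{EC.10}$$

*Proof.* Let $B$ be a standard block of fixed size $M$, in which $\hat f$ has $n$ pieces, $s$ of them short. The constants $C$ below do not depend on $M$. Replace $\hat f$ on $B$ by the envelope for $\lceil\rho M\rceil$ cells of equal size. Join it to $\hat f$ by two extra pieces that contain no design point. Lemma EC.4, (EC.2) and (EC.5) give

$$E_B(\hat f)+(\lambda-o(1))n\le\rho^{-4}M+C\sqrt M.$$

Minimizing (EC.6) over $\|\hat g\|_{\rm short}$ gives

$$E_B(\hat f)\ge(1-o(1))\|\hat g\|_{\rm long}^2-C\|\hat g\|_{\rm long}-2\operatorname{ent}-C-o(n).$$

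By (EC.4), $2\operatorname{ent}\le(\frac8{15}+o(1))n$. Since $\lambda>\frac8{15}$, we obtain $n+\|\hat g\|^2_{\rm long}\le CM$. Then (EC.6) gives $\|\hat g\|_B^2\le CM$. This proves the first claim.

Now use instead $2\operatorname{ent}\le\lambda s+o(1)$. The two displays give

$$\|\hat g\|_{\rm long}^2+\lambda(n-s)\le\rho^{-4}M+C\sqrt M.$$

So the long pieces in $B$ have total excess at most $C\sqrt M$, and their total size is $M-o(1)$. Each has size at most $C(1+\text{excess})$. If $B$ contains no anchor, all but the two end pieces have excess at least $c$. This forces $M\le C+C\sqrt M$, which fails for large $M$. The second claim follows.

In particular, all pieces have bounded size. On each, $\hat g$ has bounded norm and is affine up to $O(h^2)$. This gives (EC.10). □

Deleting a spike leaves a jump, and bridging the jump would use one of the two nodes just freed. The next lemma closes jumps without using any node.

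**Lemma EC.6 (Convex Projection Adds No Pieces).** *Let $\phi:\mathbb R\to\mathbb R$ be affine on each of the $k+1$ cells cut out by $k\ge1$ breakpoints in $(a,b)$. It need not be continuous. Suppose the set $\mathcal C$ of convex functions on $\mathbb R$ that equal $\phi$ outside $(a,b)$ is nonempty. Then the $L^2$ projection $p$ of $\phi$ onto $\mathcal C$ is a spline with at most $k+1$ pieces.*

*Proof.* The set $\mathcal C$ is convex, closed and uniformly Lipschitz, so $p$ exists. Put $u=p-\phi$ and $\nu=p''$, a finite measure on $[a,b]$.

Let $t<t'$ lie in the support of $\nu$. Let $\nu_1,\nu_2$ be the normalized restrictions of $\nu$ to small neighborhoods of these points, and let $\bar t$ be the average of their means. For small $\gamma>0$, the measure $\nu+\gamma(2\delta_{\bar t}-\nu_1-\nu_2)$ is the second derivative of a member of $\mathcal C$. Use the optimality of $p$ and shrink the neighborhoods. This gives $\int u\psi\le0$, where $\psi\ge0$ is the tent function on $[t,t']$. Hence $u(y)\le0$ at some $y\in(t,t')$ that is not a breakpoint.

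Suppose the support contains $t_0<\dots<t_k$, and choose such points $y_j\in(t_{j-1},t_j)$. On the leftmost cell, $u(y)=\int(y-t)^+d\nu(t)$, which is positive for $y>t_0$. So no $y_j$ lies in that cell or, symmetrically, in the rightmost cell.

The $k$ points $y_j$ thus lie in the $k-1$ inner cells, and some $y_j,y_{j+1}$ share a cell. There $u$ is convex, so $p\le\phi$ on $[y_j,y_{j+1}]$. Replace $p$ on this interval by its chord. This raises $p$ strictly, because $t_j$ is in the support of $\nu$, and keeps it below $\phi$. The new function lies in $\mathcal C$ and is closer to $\phi$, a contradiction. □

**Lemma EC.7 (Where Short Pieces Can Occur).** *Let $\rho<1$. Every short piece of $\hat f$ lies in a standard block with $\Xi_B\ge\lambda-\frac45-o(1)$.*

*Proof.* First suppose the piece lies between consecutive anchors $A$ and $A'$. Let $W$ be the smallest interval containing both. By Lemma EC.5, $W$ has bounded size, lies in a standard block $B$, and contains a bounded number $n$ of pieces. Let $s\ge1$ of them be short.

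Define $\phi$ by extending the line of each long piece over the short pieces that follow it, and extending the two anchor lines outward to infinity. It has $n-s$ cells. Let $a$ be the right crossing of $\hat f$ and $f_*$ in $A$, and $b$ the left crossing in $A'$. The function equal to $f_*$ on $(a,b)$ and to $\phi$ elsewhere is convex. Lemma EC.6 and the projection inequality therefore give a convex spline $p$, with at most $n-s$ pieces, such that

$$\int_a^b(\phi-p)(p-f_*)\ge0.$$

The slopes of $p$ lie between those of the anchors, so $V_W(p-f_*)\le Ch^2$. By (EC.10), $V_W(\phi-f_*)=o(1)$. A sum over the design differs from $N$ times the integral by at most $C$ times $V_W$ of the integrand. Hence $\langle\phi-p,p-f_*\rangle_W\ge-o(1)$.

The functions $\phi$ and $\hat f$ differ only on the short pieces. There $\|p-f_*\|=O(\sqrt\tau)$. Also $\|\hat f-\phi\|\le C$ there, by Lemma EC.5, because each line was extended by at most $C$ times the length of its piece. So $w=\hat f-p$ satisfies $\langle w,p-f_*\rangle_W\ge-o(1)$, and

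$$\begin{aligned}E_W(\hat f)-E_W(p)&=\|w\|_W^2+2\langle w,p-f_*\rangle_W-2\langle\epsilon,w\rangle_W\\&\ge-2(\operatorname{ent}+\Xi_B)-o(1).\end{aligned}$$

The last step is Lemma EC.2, applied to $w=(\hat f-T)+(T-p)$ for a tangent $T$ of $f_*$.

Replacing $\hat f$ by $p$ on $W$ saves at least $s$ pieces. By Lemma EC.4 and (EC.4),

$$\lambda s\le\tfrac85\lfloor s/2\rfloor+2\Xi_B+o(1).$$

For $s=1$ this contradicts (G2). For $s\ge2$ it gives the claim.

It remains to exclude short pieces before the first anchor; the other end is symmetric. Let $W$ run from $0$ through that anchor, so that it lies in a quiet block. Merge each of its $s$ short pieces into the next long piece. Take the envelope of the lines $\ell_I$ of the merged cells, keeping the anchor's own line in the last cell. This saves at least $s$ pieces and has $E_W\le\|\hat g\|^2_{\rm long}+o(1)$. By (EC.4) and (EC.6), $E_W(\hat f)\ge\|\hat g\|_{\rm long}^2-\frac45s-o(1)$. Lemma EC.4 gives $\lambda s\le\frac45s+o(1)$, so $s=0$. □

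### Proof of Proposition 2

If $\rho<\rho_c$, then $\lambda-\frac45>\frac15$. By Lemma EC.7 and (G2), $\hat f$ eventually has no short piece. This holds for every sequence $\tau\to0$ with $\tau\ge1/L$, so the sizes of all pieces are bounded away from zero.

Now (EC.10) gives $\sup|\hat g|\le C\sqrt{L/(Nh)}=O(h^2)$, which is the stated rate. Each piece has length at least $ch$, so $|\hat f'-f_*'|=O(h)$. Either regret is at most $2\sup|\hat g|+O(N^{-2})$. □

### Proof of Proposition 3

Here $\frac45\le\lambda<1$.

**Step 1: the luckiest record is nearly interpolated.** Put $r=Y_{i^*}-\hat f(z_{i^*})$. We show that $r=o(\sqrt L)$.

Fix a large $M$. Choose anchors $A$ and $A'$ on the two sides of $z_{i^*}$, separated from it by gaps of sizes $X^-,X^+\in[M,M+C]$. Let $W$ be the smallest interval containing both anchors. Suppose it has $n$ pieces, $s$ of them short, and put $X=X^-+X^+$.

Build a competitor as follows. Divide the gaps into $m^\pm=\lceil\rho X^\pm\rceil$ cells of equal size. On each side take the envelope of the lines $\ell_I$ and the anchor line. Then insert a spike at $z_{i^*}$. This uses at most $m^-+m^++4$ pieces, and $m^\pm e(X^\pm/m^\pm)\le C/M$. By Lemma EC.4, (EC.5) and (G5),

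$$E_W(\hat f)+\lambda(n-2)\le\|\hat g\|^2_{A\cup A'}+\rho^{-4}X+2\lambda-\epsilon_{i^*}^2/L+C/M+o(1).$$

For a lower bound, let $W^\pm$ be the two components of $W\setminus\{z_{i^*}\}$, with pieces numbered outward from $z_{i^*}$. They are admissible in the quiet blocks of (G5). Let $\operatorname{ent}$ be the sum of their entropies. Apply (EC.6) to both, and note that the point $z_{i^*}$ contributes $(r^2-\epsilon_{i^*}^2)/L$ to $E_W(\hat f)$.

At most one piece is cut at $z_{i^*}$. If it is long and has size $x$, its long parts still carry squared norm at least $x^5/5-o(1)$. Indeed, either one part has size $x-o(1)$, or both parts are long and only the point $z_{i^*}$ is lost, which costs $o(1)$ by (EC.10). Using (EC.2) and $e\ge0$, we obtain

$$E_W(\hat f)+\lambda(n-2)\ge\|\hat g\|_{A\cup A'}^2+\rho^{-4}X+\lambda s-2\operatorname{ent}+(r^2-\epsilon_{i^*}^2)/L-o(1).$$

The two bounds combine to give

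$$r^2/L+\lambda s-2\operatorname{ent}\le2\lambda+C/M+o(1).\tag{EC.11}$$

The cut piece comes first in each numbering, so it belongs to no dip. Thus $2\operatorname{ent}\le\frac45s+o(1)$, and $r^2/L\le2\lambda+C/M+o(1)$. Since $\epsilon_{i^*}^2/L\to2>2\lambda$, taking $M$ large shows that $|\hat g(z_{i^*})|\ge c\sqrt L$.

At one endpoint of the piece containing $z_{i^*}$ we then have $|\hat g|\ge c\sqrt L/2$. By (EC.10), both pieces that meet there have length $O(1/N)$, and hence depth $4/5$. No piece of smaller depth precedes them in the outward numberings, so neither belongs to a dip. This improves the entropy bound to

$$2\operatorname{ent}\le\tfrac45(s-2)+o(1)\le\lambda(s-2)+o(1).$$

Now (EC.11) gives $r^2/L\le C/M+o(1)$. Let $M\to\infty$.

**Step 2: a record that is not interpolated has a smaller fitted error.** We show that, uniformly in $i$,

$$\hat f(z_i)\ne Y_i\quad\Longrightarrow\quad\hat g(z_i)^2\le(\tfrac53+o(1))L.\tag{EC.12}$$

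Suppose that the second differences $D_{i-1},D_i,D_{i+1}$ of the fitted values are all nonzero, where defined. In (D), a small change to each can be absorbed by a nonzero entry of a summand. So the $i$th fitted value can be moved in either direction on its own, and optimality forces $\hat f(z_i)=Y_i$. A record that is not interpolated therefore belongs to three consecutive design points with collinear fitted values.

We may assume $\hat g(z_i)^2\ge L$. Then the piece containing $z_i$ has length $O(1/N)$. Count $0$ and $1$ as knots. By Lemma EC.5 and the pigeonhole principle, there is an integer $1\le q\le C$ such that no knot $t$ has

$$L^{3q}<N|t-z_i|\le L^{3q+3}.$$

Let $I$ be the convex hull of the knots with $N|t-z_i|\le L^{3q}$. It contains $z_i$. Each endpoint of $I$ in $(0,1)$ adjoins a piece of length at least $L^{3q+3}/(2N)$. On that piece $|\hat g|\le CL^{-(3q+2)/2}$, by (EC.10).

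Let $\ell$ be the line that agrees with $\hat f$ at these endpoints, taken constant if there is only one. Then $\ell-f_*$ is $o(1)$ on $I$, both uniformly and in $\|\cdot\|_I$. The function $w=(\hat f-\ell)\mathbf 1_I$ is a spline whose knots are knots of $\hat f$. So $\hat f+\gamma w\in\mathscr F_H$ for all $\gamma$, which gives $\langle\epsilon-\hat g,w\rangle=0$. By (G4),

$$\|w\|^2=\langle\epsilon,w\rangle-\langle\ell-f_*,w\rangle_I\le(\sqrt2+o(1))\|w\|.$$

At the three points, $\hat g=w+o(1)$, so the squares of $\hat g$ there sum to at most $(2+o(1))L$. These three values are collinear up to $o(1)$. For an arithmetic progression of length three, the square of any term is at most $5/6$ of the sum of squares. This proves (EC.12).

**Step 3: conclusion.** Step 1 gives $\hat g(z_{i^*})^2=(2+o(1))L$. By (EC.12), $\hat f(z_{i^*})=Y_{i^*}$. Every other interpolated record has $\hat f(z_i)=Y_i>Y_{i^*}$. Every remaining record has

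$$\hat f(z_i)\ge-\big(\sqrt{5/3}+o(1)\big)\sqrt L>Y_{i^*}.$$

Hence $\hat z_H=z_{i^*}$. By Lemma EC.5, some design point within $C/N$ of $z_{i^*}$ has $|\hat g|\le\sqrt L$. This gives the bound on the Lipschitz constant.

Finally, let $\rho<1$ and fix $a\in(1-\lambda,\frac15)$. At most $N^{1/5-a+o(1)}$ standard blocks meet $[z^*-N^{-a},z^*+N^{-a}]$. By (G2), they have $\Xi_B\le\frac15-a+o(1)$, and $\frac15-a<\lambda-\frac45$. By Lemma EC.7, no short piece meets this interval, so $\hat g=o(1)$ on it by (EC.10). But $\hat f(\tilde z_H)\le Y_{i^*}\to-\infty$. Thus $|\tilde z_H-z^*|>N^{-a}$ and $\operatorname{Reg}(\tilde z_H)\ge cN^{-2a}$. Let $a$ decrease to $1-\lambda=1-(\rho_c/\rho)^5$. □

### Proof of Proposition 4

Let $\epsilon'$ be the validation noise, and put $\hat g_H=\hat f_H-f_*$. The width $\hat H$ minimizes $\|\hat g_H\|^2-2\langle\epsilon',\hat g_H\rangle$. Condition on the fitted networks. A Gaussian union bound shows that, with probability tending to one, $|\langle\epsilon',\hat g_H\rangle|\le2\|\hat g_H\|$ for all $H\le N$. On this event,

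$$\|\hat g_{\hat H}\|\le\|\hat g_{H^*}\|+4.$$

On $\mathcal G_N$ we have $\|\hat g_{H^*}\|^2\sim H^*/5\to\infty$. By Proposition 1, every limit point $\rho$ of $\hat H/H^*$ on these events has $R(\rho)\le1$, so $\rho=1$. Part (a) follows from Proposition 3 and Lemma EC.3. Part (b) follows from Propositions 1 and 2, since $0.95^5<4/5$. □
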